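# Excitation Thresholds for Identifying Almost Every Unstable System under Known Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear system can be identified from one trajectory once a null set of transition matrices is excluded. For nonlinear and closed-loop systems, the standard sufficient condition is $\lambda_{\min}\gg\log\lambda_{\max}$ for the Gram matrix, and exponential growth can violate it. We study how much excitation is needed when a null set of parameters is again excluded. The systems are linear in the parameter and otherwise arbitrary. The noise is i.i.d. with a known law.

For noise density proportional to $e^{-|x|^\alpha}$, $1<\alpha<2$, we find the exact answer. For nondecreasing unbounded $h$, divergent excitation with $\lambda_{\min}\ge h(\log\log\lambda_{\max})$ identifies almost every parameter of every system if and only if $\int^\infty h(r)r^{-2/\alpha}dr=\infty$. For every log-concave noise density, $\lambda_{\min}\gg\sqrt n$ suffices, however fast the state grows. Among these densities, $\lambda_{\min}\to\infty$ alone suffices exactly for the strongly log-concave ones. Finite time bounds are given for parameters with a Gaussian perturbation. Finally, for one sub-Gaussian noise law without a density, even $\lambda_{\min}\gtrsim n$ is insufficient.

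**Keywords:** Unstable Systems; Nonlinear Dynamics; Finite Time Identification; Excitation; Log-Concave Noise

## 1. Introduction

Finite time identification of linear systems no longer requires stability [1–3], and heavy-tailed noise has also been studied [1, 4]. Faradonbeh, Tewari and Michailidis [1] showed that, under reachability and sub-Weibull noise, least squares identifies every transition matrix outside a set of Lebesgue measure zero. They suggested nonlinear systems as a next step. Their analysis rests on the Jordan form, which has no counterpart once the dynamics are nonlinear or a controller reacts to the data.

In this work, the state $x(t)\in\mathbb R^p$ evolves according to
$$x(t+1)=\Phi(t)\theta+w(t+1),\qquad t=0,1,\dots \tag{1}$$
The parameter $\theta\in\mathbb R^d$ is unknown, and $\Phi(t)\in\mathbb R^{p\times d}$ is an arbitrary function of the observed past. Excitation is measured by the smallest eigenvalue of
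$$V_n=\sum_{t=0}^{n-1}\Phi(t)^\top\Phi(t).$$

For such regressions, Lai and Wei [5] bounded the squared least-squares error by $O(\log\lambda_{\max}(V_n)/\lambda_{\min}(V_n))$; see [6] for a finite time counterpart. In a system with both stable and explosive modes, numerator and denominator are of order $n$, so the bound does not give consistency. The results of Liu and Li [7] for nonlinear autoregressions give consistency on trajectories that do not diverge.

For Gaussian noise, Sternby [8] and Kumar [9] used a prior on $\theta$ to show that $\lambda_{\min}(V_n)\to\infty$ suffices for almost every parameter. The exceptional set can be nonempty [10], and such Bayesian arguments are sensitive to a misspecified noise law [11]. Hu [12, 13] studied Bayes estimates under non-Gaussian noise. As we recall it, the abstract of [12] announces consistency for log-concave noise under minimal assumptions on the regressors. We have not checked its exact hypotheses. Theorem 4 below shows that log-concavity and $\lambda_{\min}(V_n)\to\infty$ are not enough by themselves.

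The key contribution is to show how the excitation needed for almost every parameter depends on the noise, when the growth of the state is unrestricted.

| Known noise law | Excitation needed, over all systems (1) |
|---|---|
| Strongly log-concave | $\lambda_{\min}\to\infty$ suffices, and this fails for every other log-concave density |
| Density $\propto e^{-\lvert x\rvert^\alpha}$, $1<\alpha<2$ | An exact integral test, with boundary near $(\log\log\lambda_{\max})^{2/\alpha-1}$ |
| Any log-concave density | $\lambda_{\min}/\sqrt n\to\infty$ suffices |
| One singular sub-Gaussian law | $\lambda_{\min}\gtrsim n$ with $\log\lambda_{\max}=O(n)$ does not suffice |

The negative statements apply to all estimators, including those that know the feedback rule.

Three technical issues arise. First, the log-likelihood ratio must be bounded without a $\log\det V_n$ term. For this we combine the Bayesian embedding of [8, 9] with a standard concentration property of log-concave densities (cf. [14]). Second, an observation with large noise contributes fully to $V_n$ but little to the curvature of the likelihood. We control these observations with a trace-exponential potential [15], in a scheme modeled on online row sampling [16]. Third, the lower bounds need a feedback that places the excitation on uninformative observations. It recognizes them through Fisher's ancillary statistics for location models [17].

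Section 2 formulates the problem. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_V^2=v^\top Vv$, and $\preceq$ for the positive semidefinite order. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the noise law. For $\delta\in(0,1)$, set
$$D=d+\log(2/\delta),\qquad N_n=\log\det(I+V_n),\qquad r_n=\log\log\big(e^e+\lambda_{\max}(V_n)\big).$$

## 2. Problem Formulation and Preliminaries

The noise vectors in (1) are i.i.d. A random element $\xi$ collects the initial state, exogenous signals and any randomization. It is independent of the noise, and its law does not depend on $\theta$. A *system* consists of this law and of Borel functions giving $\Phi(t)$ in terms of $\xi,x(1),\dots,x(t)$.

Estimators and stopping times refer to the filtration $\mathcal F_n=\sigma(\xi,x(1),\dots,x(n))$. We write $\mathbb P_\theta$ for the law under a fixed parameter. We write $\mathbb P_\pi$ for the joint law when $\theta\sim\pi$ is independent of $\xi$ and the noise.

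**Example 1.** The model $x(t+1)=A\varphi(t)+w(t+1)$ has the form (1), with $\theta$ the stacked rows of $A$ and $V_n=I_p\otimes\sum_{t<n}\varphi(t)\varphi(t)^\top$. Taking $\varphi(t)=x(t)$ gives the model of [1]. Taking $\varphi(t)=(x(t),u(t))$ gives a linear plant under any causal control policy. Nonlinear features give nonlinear autoregressions.

**Assumption 1 (Log-concave noise).** The noise has density $f=e^{-g}$, where $g:\mathbb R^p\to(-\infty,\infty]$ is convex and lower semicontinuous.

This covers Gaussian, Laplace, logistic and uniform noise. Every such density satisfies $f(x)\le Ce^{-c\|x\|}$.

**Assumption 2 (Curvature of order $\alpha$).** Assumption 1 holds, and there are $\alpha\in(1,2]$ and $\kappa>0$ such that, whenever $g(x)$ and $g(y)$ are finite,
$$g(x)+g(y)-2g\Big(\frac{x+y}2\Big)\ge\kappa\|x-y\|^2\big(1+\|x\|+\|y\|\big)^{\alpha-2}.$$

The case $\alpha=2$ is *strong log-concavity*. The basic example is $g(x)=\sum_i|x_i|^\alpha+\text{const}$. Fixing $y$ and using that $g$ is bounded below gives $g(x)\ge c\|x\|^\alpha-C$. Hence the noise is sub-Weibull:
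$$\mathbb P(\|w(t)\|>y)\le Ce^{-cy^\alpha}. \tag{2}$$

Under Assumption 1, define the loss
$$\mathcal L_n(\vartheta)=\sum_{t<n}g\big(x(t+1)-\Phi(t)\vartheta\big).$$
We use three estimators:

- $\hat\theta_n$ minimizes $\mathcal L_n$.
- $\tilde\theta_n$ minimizes the same loss with $g(x)$ replaced by $g(x)+\|x\|^2/\sqrt n$.
- $\bar\theta_n$ is the posterior mean under the prior $N(0,I_d)$.

The first two solve convex programs, and are set to zero if the minimizer does not exist or is not unique.

**Definition 1.** A system is *identified on* an event $E\in\mathcal F_\infty$ if, for Lebesgue almost every $\theta$, we have $\bar\theta_n\to\theta$ $\mathbb P_\theta$-almost surely on $E$. It is *unidentifiable* if every sequence of estimators $\theta_n$ satisfies $\mathbb P_\theta(\theta_n\to\theta)=0$ for almost every $\theta$.

The finite time bounds are stated for $\pi=N(\theta_0,\rho^2I_d)$, with arbitrary $\theta_0$ and $\rho>0$ that the estimators do not use. They also control fixed parameters: an event of $\mathbb P_\pi$-probability at most $\delta$ has $\mathbb P_\theta$-probability at most $\sqrt\delta$ for all $\theta$ outside a set of $\pi$-measure $\sqrt\delta$.

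## 3. Main results

### 3.1 Log-concave noise

The first bound does not involve the size of the regressors.

**Theorem 1.** *Suppose Assumption 1 holds. For any system and any $n\ge1$, let $B=C\sqrt n\,\big(d+\log^{5/2}(2/\delta)\big)$. Then*
$$\mathbb P_\pi\Big(\lambda_{\min}(V_n)\ge B(1+\rho^{-2}),\ \ \|\tilde\theta_n-\theta\|_{V_n}^2>B\Big)\le\delta .$$

**Corollary 1.** *Under Assumption 1, every system is identified on $\{\lambda_{\min}(V_n)/\sqrt n\to\infty\}$.*

For the following nonlinear systems, this much excitation is automatic, whether or not the trajectory explodes.

**Corollary 2.** *Let $x(t+1)=A\sigma(x(t))+w(t+1)$, where $\sigma:\mathbb R^p\to\mathbb R^p$ is a known bi-Lipschitz map and Assumption 1 holds. For every $A$, almost surely $\liminf_n\lambda_{\min}(V_n)/n>0$ and $N_n=O(n)$. Hence the posterior mean is strongly consistent for almost every $A$.*

### 3.2 Noise with curvature of order $\alpha$

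Under Assumption 2, the factor $\sqrt n$ improves to a power of $\log\log\det(I+V_n)$.

**Theorem 2.** *Suppose Assumption 2 holds. For any system and any stopping time $\tau$, let*
$$B=CD\big(D+\log(1+N_\tau)\big)^{2/\alpha-1}.$$
*Then*
$$\mathbb P_\pi\Big(\tau<\infty,\ \ \lambda_{\min}(V_\tau)\ge B(1+\rho^{-2}),\ \ \|\hat\theta_\tau-\theta\|_{V_\tau}^2>B\Big)\le\delta .$$

For $\alpha=2$, this is the usual bound for deterministic regressors. For the systems of Corollary 2, it gives a squared error of order $(\log n)^{2/\alpha-1}/n$ in $\mathbb P_\pi$-probability.

The key result shows that the iterated logarithm is unavoidable and locates the threshold exactly. For a nondecreasing unbounded $h:[1,\infty)\to[1,\infty)$, define
$$E_h=\big\{\lambda_{\min}(V_n)\to\infty,\ \text{ and }\lambda_{\min}(V_n)\ge h(r_n)\text{ for all large }n\big\}.$$

**Theorem 3.** *Let $1<\alpha<2$.*

*(a) If $\int_1^\infty h(r)r^{-2/\alpha}dr=\infty$ and Assumption 2 holds, then every system is identified on $E_h$.*

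*(b) If the integral is finite, $p=1$ and $f(x)\propto e^{-|x|^\alpha}$, then there is an unidentifiable system with $d=2$ such that $\mathbb P_\theta(E_h)=1$ for every $\theta$.*

Thus $h(r)\sim r^{2/\alpha-1}/\log r$ is enough, while $h(r)\sim r^{2/\alpha-1}/\log^2r$ is not.

The mechanism in (b) is as follows. The controller measures a linear combination of the two parameters twice, at ever larger amplitudes. Occasionally the two readings are far apart. The likelihood between them is then nearly flat, although $V_n$ records the usual precision. The controller changes the combination only at these moments, so it gains excitation while gaining almost no information.

### 3.3 General noise

We next determine when divergent excitation alone is enough.

**Theorem 4.** *Suppose Assumption 1 holds. If $f$ is strongly log-concave, every system is identified on $\{\lambda_{\min}(V_n)\to\infty\}$. Otherwise, there is an unidentifiable system with $d=2$ in which $\lambda_{\min}(V_n)\to\infty$ almost surely for every $\theta$.*

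Finally, a tail bound of the kind used in [1] cannot replace log-concavity in Corollary 1.

**Theorem 5.** *Let $w(t)$ be distributed as $(b,z,bz,\tilde z)$, where $b$ is a uniform sign, $z$ and $\tilde z$ are standard normal, and the three are independent. This law is centered and sub-Gaussian, with identity covariance. There is a system with $d=3$ such that:*

*(a) For almost every $\theta$, almost surely $\liminf_n\lambda_{\min}(V_n)/n>0$ and $\log\lambda_{\max}(V_n)=O(n)$.*

*(b) For $\pi=N(0,\rho^2I_3)$, every $n$ and every estimator $\theta_n$,*
$$\mathbb P_\pi(\|\theta_n-\theta\|\ge1)\ge\tfrac12-\tfrac1\rho .$$

For this noise, the Lai–Wei condition cannot be weakened to $\log\lambda_{\max}=O(\lambda_{\min})$, even for almost every parameter and with any estimator.

## 4. Concluding Remarks

For the noise laws of Theorem 3, identification outside a null set needs only a power of $\log\log\lambda_{\max}$ in excitation. The integral test is exact over all systems of the form (1).

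The results allow far more general dynamics than [1], but they do not contain its theorem. The positive results need a known log-concave noise law, and the exceptional set is not explicit. We do not know whether $\sqrt n$ in Corollary 1 is optimal for any log-concave law; in particular, the exact thresholds for Laplace and uniform noise remain open. Theorem 5 uses a singular law, and we have no counterpart with a density.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

We use the following proposition, proved in Appendix B.

**Proposition 1.** *Suppose Assumption 1 holds, and let $\tau$ be a stopping time. On $\{\tau<\infty\}$, let $\Delta$ minimize $\mathcal L_\tau(\theta+\Delta)$ over $\|\Delta\|\le\rho$. Outside an event of $\mathbb P_\pi$-probability at most $\delta$, whenever $\tau<\infty$,*
$$\mathcal L_\tau(\theta)+\mathcal L_\tau(\theta+\Delta)-2\mathcal L_\tau(\theta+\Delta/2)\le4D .$$

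If $\|\Delta\|<\rho$, convexity makes $\theta+\Delta$ a global minimizer. In each application below, the loss is strictly convex when the Gram matrix is nonsingular. Then $\theta+\Delta$ is the estimate.

Let $\varepsilon=n^{-1/2}$. Let $\mathbb Q$ be the joint law obtained by giving $w(1),\dots,w(n)$ the density proportional to $f(x)e^{-\varepsilon\|x\|^2}$. Under $\mathbb Q$, the estimator $\tilde\theta_n$ maximizes the likelihood. The left side in Proposition 1 is then at least $\frac\varepsilon2\|\Delta\|^2_{V_n}$. So the event in the theorem has $\mathbb Q$-probability at most $\delta'$, provided that
$$B\ge8\sqrt n\,\big(d+\log(2/\delta')\big). \tag{3}$$

Put $Y_t=\|w(t)\|^2$ and $Z=\varepsilon\sum_{t=1}^n(Y_t-\mathbb EY_t)$, with expectations under $f$. Since $\log\mathbb Ee^{-\varepsilon Y_1}\le-\varepsilon\mathbb EY_1+\varepsilon^2\mathbb EY_1^2/2$,
$$\frac{d\mathbb P_\pi}{d\mathbb Q}=e^{\varepsilon\sum_tY_t}\big(\mathbb Ee^{-\varepsilon Y_1}\big)^n\le e^{Z+\mathbb EY_1^2/2}.$$

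The exponential tail of $f$ gives $\|Y_1\|_{L^r}\le Cr^2$. For $r\ge2$, symmetrization and the inequalities of Khintchine and Minkowski give $\|Z\|_{L^r}\le Cr^{5/2}$. By Markov's inequality, $\mathbb P_\pi(Z>y)\le\delta/2$ for $y=C\log^{5/2}(2/\delta)$.

Choose $\delta'=\frac\delta2\exp(-y-\mathbb EY_1^2/2)$. Then (3) holds, and the event in the theorem has $\mathbb P_\pi$-probability at most $\delta$. ∎

### A.2 Proofs of Corollaries 1 and 2

We use Doob's martingale argument. Let $\pi=N(0,I_d)$, and suppose some estimators converge to $\theta$ in $\mathbb P_\pi$-probability on $E\in\mathcal F_\infty$. Then $\theta1_E$ agrees almost surely with an $\mathcal F_\infty$-measurable vector. Hence $\bar\theta_n\to\mathbb E[\theta\mid\mathcal F_\infty]=\theta$ almost surely on $E$. By Fubini's theorem, the system is identified on $E$. Together with Theorem 1, this proves Corollary 1.

For Corollary 2, fix $A$. The map $\sigma$ is Lipschitz, and $\|w(t)\|\le t$ eventually. So there is a deterministic $K>1$ such that almost surely $\max_{t<n}\|\sigma(x(t))\|\le K^n$ for all large $n$. This gives $N_n=O(n)$.

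In the rest of this proof, constants may depend on $\sigma$. For any $m$, the vector $\sigma(m+w(t))$ has a density bounded by $Ce^{-c\|y-\sigma(m)\|}$ at $y$. Hence, for unit $v$ and $t\ge1$,
$$\mathbb P_\theta\big(|v^\top\sigma(x(t))|\le2\varepsilon\mid\mathcal F_{t-1}\big)\le C\varepsilon .$$
For small $\varepsilon$, the probability that this occurs for at least half of the times $1\le t<n$ is at most $2^n(C\varepsilon)^{(n-1)/2}$.

Take a union bound over an $\varepsilon K^{-n}$-net of the sphere, of size at most $(3K^n/\varepsilon)^p$. The result is summable in $n$ if $\varepsilon$ is small enough. So eventually every unit $v$ satisfies $|v^\top\sigma(x(t))|\ge\varepsilon$ for half of these times. Therefore $\lambda_{\min}(V_n)\ge\varepsilon^2(n-1)/2$, and Corollary 1 applies. ∎

### A.3 Proof of Theorem 2

The next proposition says that discarding observations with large noise loses at most a constant factor of the Gram matrix. The truncation level does not depend on the number of observations.

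**Proposition 2.** *Suppose (2) holds. Let $N\ge1$, let $\nu$ be the first $n$ with $N_n>N$, and let $y\ge C\log^{1/\alpha}\big(2(d+N)/\delta\big)$. For every $\theta$, with $\mathbb P_\theta$-probability at least $1-\delta$, all finite $n\le\nu$ satisfy*
$$I+\sum_{t<n}1\{\|w(t+1)\|\le y\}\,\Phi(t)^\top\Phi(t)\succeq\tfrac1{10}(I+V_n).$$

Let $\Delta$ be as in Proposition 1, and put $u_t=\Phi(t)\Delta$. By that proposition and Assumption 2, outside an event of probability $\delta/2$,
$$\sum_{t<\tau}\|u_t\|^2\big(1+2\|w(t+1)\|+\|u_t\|\big)^{\alpha-2}\le CD. \tag{4}$$

Apply Proposition 2 with $N=2^j$ and failure probability $\delta2^{-j-2}$, for all $j\ge0$. Use the smallest $j$ with $2^j\ge N_\tau$. Outside a further event of probability $\delta/2$, its conclusion holds at time $\tau$ for a level $y\ge1$ with $y^\alpha\le C(D+\log(1+N_\tau))$.

Suppose $\|w(t+1)\|\le y$. By (4), either $\|u_t\|\le1+2y$ or $\|u_t\|^\alpha\le CD$. Inserting this in (4) gives
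$$\sum_{t<\tau}1\{\|w(t+1)\|\le y\}\|u_t\|^2\le CD\,(y+D^{1/\alpha})^{2-\alpha}\le B/20,$$
once the constant in $B$ is large enough. We may also assume $B\ge20$.

Proposition 2 now yields $\|\Delta\|^2_{V_\tau}\le10\|\Delta\|^2+B/2$. If $\lambda_{\min}(V_\tau)\ge B(1+\rho^{-2})$, it follows that $\|\Delta\|_{V_\tau}^2\le B$ and $\|\Delta\|<\rho$. Thus $\hat\theta_\tau=\theta+\Delta$. ∎

### A.4 Proof of Theorem 3

Let $\gamma=2/\alpha-1>0$. Since $h$ is nondecreasing, the integral diverges if and only if $\sum_j2^{-j\gamma}h(2^j)=\infty$.

**Part (a).** Here constants may depend on $d$. Define
$$W_n=\sum_{t<n}(1+\|w(t+1)\|)^{\alpha-2}\Phi(t)^\top\Phi(t).$$
We first show that $\lambda_{\min}(W_n)\to\infty$ almost surely on $E_h$.

Let $\nu_j$ be the first $n$ with $N_n>\exp(2^j)$. On $E_h$, these times are finite and tend to infinity. For large $j$, they satisfy $r_{\nu_j}\ge2^j-\log d\ge2^{j-1}$.

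Apply Proposition 2 with $N=\exp(2^j)$, $\delta=2^{-j}$ and level $y_j=C2^{j/\alpha}$. By the Borel–Cantelli lemma, almost surely on $E_h$, all $j$ beyond some $j_0$ satisfy
$$\sum_{t<\nu_j}1\{\|w(t+1)\|\le y_j\}\Phi(t)^\top\Phi(t)\succeq\big(h(2^{j-1})/10-1\big)I .$$
Summing a geometric series gives $\sum_{j\ge1}2^{-j\gamma}1\{s\le y_j\}\le C(1+s)^{\alpha-2}$ for $s\ge0$. Therefore
$$C\lambda_{\min}(W_{\nu_k})\ge\sum_{j=j_0}^k2^{-j\gamma}\big(h(2^{j-1})/10-1\big)\longrightarrow\infty .$$
The claim follows because $W_n$ is nondecreasing.

Now take $\pi=N(0,I_d)$ and use (4) at a fixed time $n$. The terms with $\|u_t\|\le1+\|w(t+1)\|$ contribute at most $CD$ to $\|\Delta\|^2_{W_n}$. The remaining terms satisfy $\sum\|u_t\|^\alpha\le CD$, and hence $\sum\|u_t\|^2\le(CD)^{2/\alpha}$.

So for each $n$, we have $\|\Delta\|_{W_n}^2\le CD^{2/\alpha}$ with probability at least $1-\delta$. It follows that $\hat\theta_n\to\theta$ in $\mathbb P_\pi$-probability on $E_h$. The martingale argument of A.2 completes part (a).

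**A family of systems.** Part (b) and Theorem 4 use the same construction, with $d=2$ and any noise satisfying Assumption 1.

Divide time into blocks $k=1,2,\dots$ of deterministic lengths $m_k\le4^k$. Fix unit vectors $c_k=(c_{k,1},\dots,c_{k,m_k})\in(\mathbb R^p)^{m_k}$. At step $i$ of block $k$, use
$$\Phi=S_k\,c_{k,i}\,(1,\ L_k),\qquad S_k=4^{k^2}.$$
The stacked outputs of the block are $x^k=S_k(\theta_1+L_k\theta_2)c_k+w^k$, where $w^k$ is the stacked noise.

Let $R_k$ be the projection of $x^k$ onto $c_k^\perp$. It is observed, and it equals the same projection of $w^k$. Set
$$L_1=0,\qquad L_{k+1}=L_k+a_k/S_k,$$
where $a_k$ is a function of $R_1,\dots,R_k$ with $|a_k|\le2^k$.

Let $q_k$ be the conditional density of $c_k^\top w^k$ given $R_k$, which is log-concave. Write $H_k(u)=\|\sqrt{q_k(\cdot+u)}-\sqrt{q_k}\|_{L^2}$.

**Proposition 3.** *At the end of block $k$, the Gram matrix satisfies*
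$$\lambda_{\min}\ge\tfrac1{13}\sum_{j<k}a_j^2,\qquad\lambda_{\max}\le4\cdot16^{k^2}.$$
*If almost surely $\sum_kH_k(sa_k)^2\to0$ as $s\to0$, then the system is unidentifiable.*

**Part (b).** Take $m_k=2$ and $c_k=(1,1)/\sqrt2$. Then $R_k$ is equivalent to the half-difference $\omega_k$ of the two noises. Given $\omega_k=\omega\ne0$, their average has density proportional to $e^{-\Psi}$, where
$$\Psi(z)=|z+\omega|^\alpha+|z-\omega|^\alpha .$$

This function is even and convex, and $|\Psi'(z)|\le C|z||\omega|^{\alpha-2}$. For $|z|\le|\omega|/2$, the bound follows from the mean value theorem. For other $z$, it follows from $|\Psi'(z)|\le C|z|^{\alpha-1}$. Integration by parts then bounds the conditional Fisher information:
$$\mathbb E\Psi'(z)^2\le C|\omega|^{\alpha-2}\,\mathbb E[z\Psi'(z)]=C|\omega|^{\alpha-2}.$$
Since $H_k(u)\le|u|\,\|(\sqrt{q_k})'\|_{L^2}$, we obtain
$$H_k(u)^2\le Cu^2|\omega_k|^{\alpha-2}. \tag{5}$$

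For $j\ge1$, let epoch $j$ consist of the blocks with $\exp(2^j)\le k<\exp(2^{j+1})$. It contains at least $\exp(2^j)$ blocks. Call a block of this epoch *flat* if $|\omega_k|^\alpha\ge2^j/16$.

For $y\ge1$, we have $\mathbb P(|\omega_k|\ge y)\ge ce^{-2(y+1)^\alpha}\ge ce^{-8y^\alpha}$. So for large $j$, each block of epoch $j$ is flat with probability at least $c\exp(-2^{j-1})$, independently of the others. Almost surely, every late epoch contains a flat block.

At the first flat block of epoch $j$, set
$$a_k=\min\Big\{2^k,\sqrt{13\,h(2^{j+5})}\Big\}.$$
Set $a_k=0$ at all other blocks. By (5),
$$\sum_kH_k(sa_k)^2\le Cs^2\sum_j2^{-j\gamma}h(2^{j+5}).$$
The series converges, so the system is unidentifiable.

Convergence also gives $h(2^{j+5})=O(2^{j\gamma})$, so the cap $2^k$ is eventually inactive. For large $j$ and any time $n$ in epoch $j+2$, Proposition 3 gives $\lambda_{\min}(V_n)\ge h(2^{j+5})$ and $r_n\le2^{j+4}+C\le2^{j+5}$. Hence $E_h$ holds almost surely. ∎

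### A.5 Proof of Theorem 4

If $f$ is strongly log-concave, Theorem 2 with $\alpha=2$ gives convergence in probability on $\{\lambda_{\min}(V_n)\to\infty\}$. The argument of A.2 then applies.

Suppose $f$ is not strongly log-concave, and let $\varepsilon>0$. There are $x_0$ and $v\ne0$, with $x_0\pm v$ in the interior of the support, such that
$$g(x_0+v)+g(x_0-v)-2g(x_0)<\varepsilon\|v\|^2 .$$
The left side is a sum, with weights $1,2,1$, of three second differences with step $v/2$. One of these satisfies the same inequality with $v/2$ in place of $v$. Repeating this, we may assume $\varepsilon\|v\|^2\le1$.

Let $m=\lceil1/(\varepsilon\|v\|^2)\rceil$ and $\ell=\|v\|\sqrt{2m}\ge\varepsilon^{-1/2}$. Consider a block of length $2m$ with
$$c=(v,\dots,v,-v,\dots,-v)/\ell ,$$
where each sign occurs $m$ times. At $R=(x_0,\dots,x_0)\in c^\perp$, the conditional density $q$ satisfies
$$\log q(0)-\log q(\pm\ell)=m\big[g(x_0+v)+g(x_0-v)-2g(x_0)\big]<2 .$$
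Since $g$ is continuous in the interior of the support, both inequalities hold for all $R$ in a neighborhood of this point. That neighborhood has positive probability.

For such $R$, take $z\ge0$ with $q(z)>0$. Concavity gives
$$\log q(z)-\log q(z-\ell)\le\log q(0)-\log q(-\ell)<2 .$$
So $q\ge e^{-2}q(z)$ on $[z-\ell,z]$, which forces $q(z)\le e^2/\ell$. The case $z\le0$ is symmetric. Thus $\sup q\le e^2\sqrt\varepsilon$ with positive probability.

For each $j\ge1$, we can therefore choose a block type for which $\sup q\le2^{-j}$ has positive probability. Let stage $j$ repeat this type a deterministic number of times, enough for that event to occur with probability at least $1-2^{-j}$. Lengthening the stages, and starting with some blocks of length one, ensures $m_k\le4^k$.

Set $a_k=1$ at the first occurrence of the event in each stage, and $a_k=0$ otherwise. Then $\sum_ka_k^2=\infty$ almost surely. By (7) below, $H_k(s)^2\le2|s|\sup q_k$, so $\sum_kH_k(sa_k)^2\le2|s|$. Proposition 3 completes the proof. ∎

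### A.6 Proof of Theorem 5

Write $w(1)=(b,z,bz,\tilde z_0)$. Let the first three rows of $\Phi(0)$ form $I_3$, and let its last row be zero. The first output then reveals
$$X=\theta+(b,z,bz).$$
For $t\ge1$, only the last row $\varphi_t^\top$ of $\Phi(t)$ is nonzero. Apart from independent pure noise, step $t$ reveals
$$y_t=\varphi_t^\top X-x_4(t+1)=\varphi_t^\top(b,z,bz)-\tilde z_t,$$
where $\tilde z_t$ is the last coordinate of $w(t+1)$.

Put $s_t=\sqrt3\,2^{t-1}$ and $\mu_0=\nu_0=0$. For odd $t$, define
$$\varphi_t=s_t(-\nu_{t-1},1,0),\quad\zeta_t=\frac{y_t-s_t\mu_{t-1}}2,\quad\mu_t=\mu_{t-1}+\sqrt3\,2^{-t}\zeta_t,\quad\nu_t=\nu_{t-1}.$$
For even $t$, define
$$\varphi_t=s_t(-\mu_{t-1},0,1),\quad\zeta_t=\frac{y_t-s_t\nu_{t-1}}2,\quad\nu_t=\nu_{t-1}+\sqrt3\,2^{-t}\zeta_t,\quad\mu_t=\mu_{t-1}.$$
All these quantities are computed from the observations.

Let $\mathbb Q$ be the law under which $X\sim\pi$ is independent of the noise and $\theta=X-(b,z,bz)$. Given the noise, the laws of $X$ under $\mathbb Q$ and $\mathbb P_\pi$ are translates of one Gaussian. Hence the two joint laws are equivalent. Their total variation distance is at most $\mathbb E\|(b,z,bz)\|/(\rho\sqrt{2\pi})\le1/\rho$.

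We claim that under $\mathbb Q$, given $X,b,y_1,\dots,y_t$,
$$z\sim N(\mu_t+b\nu_t,\ 4^{-t}).$$
This holds for $t=0$. Suppose it holds for $t-1$. For either parity,
$$2\zeta_t=b^{t-1}s_t(z-\mu_{t-1}-b\nu_{t-1})-\tilde z_t .$$
The right side is conditionally $N(0,4)$, and the Gaussian conditioning formula gives the claim for $t$.

In particular, the $\zeta_t$ are i.i.d. standard normal and independent of $(X,b)$. The observations are functions of $X$, the $\zeta_t$ and independent pure noise. So $b$ is independent of $\mathcal F_\infty$. As $\theta_1=X_1-b$, every estimator errs by at least $1$ with $\mathbb Q$-probability at least $1/2$. This proves (b).

For (a), the sequences $\mu_t,\nu_t$ are almost surely bounded, so $\log\lambda_{\max}(V_n)=O(n)$. Moreover,
$$\tfrac14\varphi_{t+2}-\varphi_t=-\tfrac34\zeta_{t+1}(1,0,0).$$
Hence every $v\in\mathbb R^3$ satisfies
$$|v_1|\Big(\sum_{t=2}^{n-2}\zeta_t^2\Big)^{1/2}\le\tfrac53\|v\|_{V_n}.$$
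The last two regressors give
$$\max(|v_2|,|v_3|)\le\|v\|_{V_n}/s_{n-2}+|v_1|\sup_t(|\mu_t|+|\nu_t|).$$
The strong law of large numbers yields $\liminf_n\lambda_{\min}(V_n)/n>0$ under $\mathbb Q$. Equivalence of the laws and Fubini's theorem give (a). ∎

## Appendix B. Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

The rule that generates the regressors does not involve $\theta$. So on $\{\tau=n\}$, the conditional density of $\theta$ given $\mathcal F_n$ is proportional to $e^{-G}$, where
$$G(\vartheta)=\mathcal L_n(\vartheta)+\frac{\|\vartheta-\theta_0\|^2}{2\rho^2}+\text{const}.$$
Choose the constant so that $\min G=G(m)=0$.

Convexity gives $G((m+\vartheta)/2)\le G(\vartheta)/2$. Changing variables, $\int e^{-G/2}\le2^d\int e^{-G}$. That is, $\mathbb E[e^{G(\theta)/2}\mid\mathcal F_n]\le2^d$. By Markov's inequality, $G(\theta)\le2D$ outside an event of probability $\delta/2$.

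Outside another event of probability $\delta/2$,
$$\|\theta-\theta_0\|/\rho\le\sqrt d+\sqrt{2\log(2/\delta)}\le\sqrt{3D}.$$
Since $G(\theta+\Delta)\ge0$ and $\|\Delta\|\le\rho$,
$$\mathcal L_\tau(\theta)-\mathcal L_\tau(\theta+\Delta)\le G(\theta)+\tfrac12+\|\theta-\theta_0\|/\rho\le4D .$$
Finally, $\mathcal L_\tau(\theta+\Delta/2)\ge\mathcal L_\tau(\theta+\Delta)$ by the choice of $\Delta$. ∎

### B.2 Proof of Proposition 2

Let $\beta=2\log(16(d+N)/\delta)$, let $y_0$ be a median of $\|w(1)\|$, and put $X_t=\Phi(t)^\top\Phi(t)$. We split $I+V_n=J_n+U_n$ recursively, starting from $J_0=I$ and $U_0=0$. Define
$$Y_t=J_t^{-1/2}X_tJ_t^{-1/2},\qquad\ell_t=\operatorname{tr}Y_t,\qquad M_t=J_t^{-1/2}U_tJ_t^{-1/2}.$$

Call step $t$ *small* if $\ell_t\le1/(5\beta)$, and *large* otherwise. This is decided before $w(t+1)$ is drawn. Add $X_t$ to $U_t$ if the step is small and $\|w(t+1)\|>y_0$. In all other cases, add it to $J_t$.

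Let $\Psi_t=\operatorname{tr}e^{\beta M_t}$. Let $T$ be the minimum of $\nu$ and the first $t$ with $\|M_t\|>9$. We bound the increments of $\Psi_t$ for $t<T$.

*When $X_t$ is added to $J_t$.* The matrix $M_{t+1}$ has the same eigenvalues as $M_t^{1/2}(I+Y_t)^{-1}M_t^{1/2}\preceq M_t$. In particular, large steps do not increase $\Psi$.

For a small step, this matrix is at most $M_t-Z$, where $Z=\frac12M_t^{1/2}Y_tM_t^{1/2}$. Here $\beta\|Z\|\le1$, so $e^{-\beta Z}\preceq I-\beta Z/2$. The Golden–Thompson inequality, $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$, gives
$$\Psi_{t+1}\le\Psi_t-\tfrac\beta4\operatorname{tr}(M_te^{\beta M_t}Y_t).$$

*When $X_t$ is added to $U_t$.* Now $M_{t+1}=M_t+Y_t$ and $e^{\beta Y_t}\preceq I+2\beta Y_t$. The same inequality gives
$$\Psi_{t+1}\le\Psi_t+2\beta\operatorname{tr}(e^{\beta M_t}Y_t).$$

At a small step, the second case has conditional probability at most $1/2$. Since $(1-s/8)e^{\beta s}\le e^{8\beta}$ for $s\ge0$,
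$$\mathbb E_\theta[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le\beta\operatorname{tr}\big((I-M_t/8)e^{\beta M_t}Y_t\big)\le\beta e^{8\beta}\ell_t . \tag{6}$$

A small step raises $\log\det J$ by at most $1$. With conditional probability at least $1/2$, it raises it by at least $\log(1+\ell_t)\ge\ell_t/2$. Also, $\log\det J_t\le N$ for $t<\nu$. Hence the expected sum of $\ell_t$ over small steps $t<T$ is at most $4(N+1)\le8N$.

Summing (6) gives $\mathbb E_\theta\Psi_{T\wedge n}\le d+8N\beta e^{8\beta}$ for every $n$. Therefore
$$\mathbb P_\theta(T<\infty,\ \|M_T\|>9)\le(d+8N\beta)e^{-\beta}\le8(d+N)e^{-\beta/2}=\delta/2 .$$
Outside this event, $I+V_n\preceq10J_n$ for all finite $n\le\nu$.

Each large step raises $\log\det J$ by at least $1/(10\beta)$. So there are at most $10\beta N+1$ large steps before $\nu$. By (2) and the choice of $y\ge y_0$, the probability that one of them has $\|w(t+1)\|>y$ is at most $\delta/2$. Outside that event, every term added to $J$ has $\|w(t+1)\|\le y$, which proves the proposition. ∎

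### B.3 Proof of Proposition 3

Note that $|L_k|\le\sum_j2^j4^{-j^2}\le1$, and that $L_k$ converges to a limit $L_\infty$. After block $k$, the Gram matrix is
$$V=\sum_{j\le k}S_j^2(1,L_j)^\top(1,L_j).$$
Its trace gives the bound on $\lambda_{\max}$.

For $v\in\mathbb R^2$, put $z_j=S_j(v_1+L_jv_2)$, so that $\|v\|_V^2=\sum_{j\le k}z_j^2$. Let $\Lambda=\sum_{j<k}a_j^2\le S_k^2$. The identity $a_jv_2=z_{j+1}S_j/S_{j+1}-z_j$ gives $\sqrt\Lambda|v_2|\le2\|v\|_V$. Then $|v_1|\le|z_k|/S_k+|v_2|$ gives $\sqrt\Lambda|v_1|\le3\|v\|_V$. Thus $\lambda_{\min}(V)\ge\Lambda/13$.

For the second claim, let $T_k(u)=\|q_k(\cdot+u)-q_k\|_{L^1}$. The level sets of $q_k$ are intervals, so
$$H_k(u)^2\le T_k(u)=2\int_0^\infty\min\big(|u|,\ \text{length}\{q_k>s\}\big)\,ds\le2|u|\sup q_k . \tag{7}$$
In particular, $T_k$ is continuous and nondecreasing in $|u|$.

Apply the same bound to $f$ along lines parallel to $v$, and use $f(x)\le Ce^{-c\|x\|}$. This gives $\|f(\cdot+v)-f\|_{L^1}\le C\|v\|$. Consequently,
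$$\mathbb E\,T_k(8^{-k})=\big\|f^{\otimes m_k}(\cdot+8^{-k}c_k)-f^{\otimes m_k}\big\|_{L^1}\le C8^{-k}\sqrt{m_k}\le C4^{-k}.$$
Hence $\sum_kT_k(8^{-k})<\infty$ almost surely.

Now condition on $R=(R_k)_{k\ge1}$, whose law does not depend on $\theta$. The gains are then fixed. The remaining observations are the independent variables
$$c_k^\top x^k=S_k(\theta_1+L_k\theta_2)+c_k^\top w^k .$$
Replacing $\theta$ by $\theta+s(L_\infty,-1)$ shifts the $k$-th variable by $s(a_k+\eta_k)$, where
$$|\eta_k|=\Big|\sum_{j>k}a_jS_k/S_j\Big|\le\sum_{j>k}2^j4^{1-2j}\le8^{-k}.$$

The squared Hellinger distance is subadditive over products. So for the two conditional laws it is at most
$$2\sum_kH_k(sa_k)^2+2\sum_kT_k(s8^{-k}).$$
As $s\to0$, the first sum vanishes by hypothesis and the second by dominated convergence.

Thus, for almost every $R$, the conditional law is continuous in total variation along every line with direction $(L_\infty,-1)$. On such a line, all the laws are dominated by a single probability measure, namely a mixture over a countable dense set of parameters.

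Fix a sequence of estimators $\theta_n$. The events $\{\theta_n\to\theta\}$ are disjoint for distinct $\theta$. So on each line, only countably many of them have positive dominating measure. By Fubini's theorem, $\mathbb P_\theta(\theta_n\to\theta\mid R)=0$ for almost every $\theta$. Integrating over $R$ proves that the system is unidentifiable. ∎
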